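# A Short Proof of Asymptotic Normality for Matching Estimators in Clustered Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching is often used to evaluate policies that are assigned to whole clusters. The main theorem of Cui, Yang, Reich and Gill (2022) asserts that the bias-corrected matching estimator is asymptotically normal when the clusters grow. As printed, with rate $\sqrt N$ and a finite variance, the theorem is false, and we give a counterexample satisfying all of its hypotheses. The variance must include within-cluster covariances. With that correction we prove the theorem for both matching schemes and the entire stated range of cluster sizes. For a single matching variable, the condition on the regression estimator also needs repair. The proof has three short steps and quotes only the Efron–Stein inequality. Its key step is to count the matches that change when one cluster is resampled. The same argument covers the effect on the treated and recovers the original variance formula when the omitted covariances vanish.

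## 1 Introduction

### 1.1 Matching When Treatment Is Assigned to Clusters

Cui et al. (2022) compare conservation policies across marine protected areas, each of which contains many survey sites. They match sites on covariates and remove the matching bias by regression. For $N$ units in clusters of sizes $n_1,\ldots,n_R$ with

$$
\min_r n_r\to\infty,\qquad \max_r n_r=O(N^{1/2}),\tag{1}
$$

their Theorem 1 asserts that the resulting estimator $\hat\tau$ of the average treatment effect $\tau$ satisfies

$$
\{V^E+V^{\tau(S)}\}^{-1/2}\sqrt N(\hat\tau-\tau)\xrightarrow{d}N(0,1),\tag{2}
$$

where $V^E$ and $V^{\tau(S)}$ are finite constants built from unit-level variances.

Their model, however, contains a random effect shared by all units of a cluster. This effect is averaged over only $R$ clusters, so the rate in (2) cannot be right. Throughout, we refer to the arXiv version of their paper. We have not examined the statement in the journal version (Cui et al., 2025).

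### 1.2 Previous Work: Limit Theorems for Matching Estimators

For independent units, Abadie and Imbens (2006) split the estimation error into an average of conditional effects, a weighted sum of residuals and a bias. They study the residual sum conditionally on covariates and treatments. We take both ideas from them, along with the use of exponential tails for matching distances. The bias correction is due to Abadie and Imbens (2011), and a martingale approach to Abadie and Imbens (2012).

The conditional variance of the residual sum is random and must be controlled. Chen and Han (2024) show, for independent units, that its variance tends to zero, completing an unpublished argument of Abadie and Imbens. Our first step is a clustered counterpart of their result. The Efron–Stein inequality is an established tool for statistics of match counts; see, for example, the arXiv version of Lin, Ding and Han (2023).

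For clustered data, Hanson and Sunderam (2012) estimate the variance of matching estimators. Hansen and Lee (2019) prove central limit theorems for sums over independent clusters, with rates slower than $\sqrt N$ and size conditions of the kind used below. Matching links different clusters, so those theorems do not directly apply to $\hat\tau$.

The argument of Cui et al. (2022) checks a Lindeberg condition unit by unit, invokes a theorem of Serfling (1968) for dependent variables, and imports the bias estimate from the independent case. It omits the within-cluster covariances and does not establish the joint limit of the two random terms.

### 1.3 Our Contribution: A Counting Argument and the Correct Normalization

When one cluster is resampled, a unit outside it keeps its matches unless it uses that cluster before or after the change. This observation concentrates the conditional variance without any geometry. One characteristic function calculation then treats the two random terms together, and a Lipschitz bound handles the bias correction.

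The proof needs no limit theorem for dependent variables or martingales, no truncation, no higher derivatives and no assumption that a limiting variance exists. As in the original theorem, bounded moments of the match counts are a hypothesis.

Section 2 fixes the setting. Section 3 states the counterexample and the corrected theorems, and Section 4 treats clusters without a random effect. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material that follows the references.

## 2 Notation, assumptions and estimands

### 2.1 Clustered Data

Units $i=1,\ldots,N$ are divided into $R$ clusters of nonrandom sizes $n_r$, and $i\in r$ means that unit $i$ belongs to cluster $r$. The treatment $A_i\in\{0,1\}$ is constant within clusters. The matching variable $S_i\in\mathbb R^k$ is either the cluster covariate $Z_r$ or the pair $(X_i,Z_r)$, where $X_i$ is a unit covariate. We observe $Y_i=Y_i(A_i)$ and put

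$$
\mu_a(s)=\mathbb E\{Y(a)\mid S=s\},\qquad \tau(s)=\mu_1(s)-\mu_0(s),\qquad e_i=Y_i-\mu_{A_i}(S_i).
$$

The estimands are $\tau=\mathbb E\{\tau(S)\}$ and $\tau^t=\mathbb E\{\tau(S)\mid A=1\}$.

Fix $M\ge1$ and a norm on $\mathbb R^k$. Let $\mathcal J(i)$ consist of the $M$ units nearest to $i$ in the opposite treatment group, or of the whole group if it has fewer than $M$ units. Each unit breaks ties by its own ordering of the labels. That ordering is fixed, or is drawn independently of everything else. Define

$$
K_i=\#\{l:i\in\mathcal J(l)\},\qquad w_i=1+K_i/M.
$$

Let $G_r$ collect the matching variables, treatment and tie-breaking orders of cluster $r$, and let $G=(G_1,\ldots,G_R)$. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $r$ or $i$.

**Assumption 1** (Sampling).

1. The clusters are independent, and $(S_i,A_i,Y_i(0),Y_i(1))$ has the same law for all $i$ and $N$.
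2. $S$ has a density bounded away from zero on its compact convex support $\mathbb S$.
3. $A$ is independent of $(Y(0),Y(1))$ given $S$, and $c\le P(A=1\mid S)\le1-c$.
4. The functions $\mu_a$ are bounded. For $i\in r$, $\mathbb E(e_i\mid G_r)=0$ and $\mathbb E(|e_i|^3\mid G_r)\le C$.
5. $\mathbb E K_i^4\le C$.

**Assumption 2** (Random effect). For all nonnegative numbers $b_i$,

$$
\mathbb V\Big(\sum_{i\in r}b_ie_i\,\Big|\,G_r\Big)\ge c\Big(\sum_{i\in r}b_i\Big)^2.
$$

**Assumption 3** (Regression estimator). Let $\hat\mu_a$ estimate $\mu_a$, and let $L_N$ be the larger of the Lipschitz constants on $\mathbb S$ of $\delta_a=\hat\mu_a-\mu_a$, $a=0,1$. Then $L_N=o_p(R^{-1/2+1/k})$.

These conditions compare with those of Cui et al. (2022) as follows. Their model is

$$
Y_i(a)=\mu_a(X_i,Z_r)+\alpha_r+\epsilon_i,\qquad i\in r,
$$

which we read in the usual way. Clusters are sampled independently. The random effect $\alpha_r$ is centered, has a fixed positive variance and is independent of the covariates, treatments and errors. Given covariates and treatments, the errors $\epsilon_i$ are independent and centered, each with a law determined by its own unit's covariates and treatment.

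Their Assumption 5 then implies our Assumptions 1 and 2 for either choice of $S$, with $c=\mathbb V(\alpha_r)$ in Assumption 2. Covariates may be arbitrarily dependent within a cluster.

Their Assumption 6 bounds the derivatives of $\delta_a$ through order $k-1$ by $o_p(N^{-1/2+1/k})$. (The order is printed as $m-1$ there and as $k-1$ in their supplement.) For $k\ge2$ this implies Assumption 3, because $\mathbb S$ is convex and $R\le N$. For $k=1$ their condition does not make the error of the bias correction negligible, as Section S2 shows. Ours then asks only that $L_N=o_p(\sqrt R)$.

### 2.2 The Estimator and Its Decomposition

The bias-corrected estimator is

$$
\hat\tau=\frac1{NM}\sum_i\sum_{j\in\mathcal J(i)}(2A_i-1)\{Y_i-Y_j-\hat\mu_{A_j}(S_i)+\hat\mu_{A_j}(S_j)\}.
$$

The estimator $\hat\tau^t$ restricts the outer sum to the $N_1$ treated units and replaces $N$ by $N_1$.

Suppose that both treatment groups have at least $M$ units, an event whose probability tends to one as $R\to\infty$. Substituting $Y_i=\mu_{A_i}(S_i)+e_i$ gives

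$$
N(\hat\tau-\tau)=D+H-\Delta,\qquad D=\sum_rD_r,\qquad H=\sum_rH_r,\tag{3}
$$

where

$$
D_r=\sum_{i\in r}\{\tau(S_i)-\tau\},\qquad H_r=\sum_{i\in r}(2A_i-1)w_ie_i,
$$

$$
\Delta=\frac1M\sum_i\sum_{j\in\mathcal J(i)}(2A_i-1)\{\delta_{A_j}(S_i)-\delta_{A_j}(S_j)\}.
$$

## 3 Large Sample Properties

We first record that no choice of constants makes (2) valid under the original hypotheses.

**Proposition 1.** *There is a model satisfying (1) and Assumptions 3, 5 and 6 of Cui et al. (2022), with every moment of $K_i$ bounded uniformly in $N$, in which $P(\sqrt N|\hat\tau-\tau|\le b)\to0$ for every $b<\infty$.*

The correct variance terms sum over all pairs of units in a cluster. For $i,j\in r$ let $\sigma_{ij}=\operatorname{Cov}(e_i,e_j\mid G_r)$, and define

$$
V_N^E=\frac1N\sum_r\sum_{i,j\in r}w_iw_j\sigma_{ij},\qquad
V_N^{\tau}=\frac1N\sum_r\sum_{i,j\in r}\operatorname{Cov}\{\tau(S_i),\tau(S_j)\}.
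$$

The cluster sizes enter through

$$
Q=\sum_rn_r^2,\qquad \rho=\frac{\max_rn_r}{\sqrt Q}.
$$

Since $Q\ge N\min_rn_r$, condition (1) implies $\rho\to0$. In turn, $\rho\to0$ implies $R\to\infty$, because $R\rho^2\ge1$.

**Theorem 1.** *Let Assumptions 1–3 hold. Under (1), and more generally whenever $\rho\to0$,*

$$
\{V_N^E+V_N^\tau\}^{-1/2}\sqrt N(\hat\tau-\tau)\xrightarrow{d}N(0,1).\tag{4}
$$

*The expectation of $V_N^E+V_N^\tau$ lies between $cQ/N$ and $CQ/N$, and the ratio of $V_N^E+V_N^\tau$ to its expectation tends to one in probability.*

For the effect on the treated, put $w_i^t=A_i+(1-A_i)K_i/M$ and

$$
V_N^{E,t}=\frac1{N_1}\sum_r\sum_{i,j\in r}w_i^tw_j^t\sigma_{ij},\qquad
V_N^{\tau,t}=\frac1{N_1}\mathbb V\Big[\sum_iA_i\{\tau(S_i)-\tau^t\}\Big].
$$

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$
\{V_N^{E,t}+V_N^{\tau,t}\}^{-1/2}\sqrt{N_1}(\hat\tau^t-\tau^t)\xrightarrow{d}N(0,1).
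$$

Section S1 proves the two theorems, and Section S2 proves the proposition.

The rate of convergence is $N/\sqrt Q$, which equals $\sqrt R$ for clusters of equal size. Under (1) we have $Q/N\to\infty$, so (2) fails in every model satisfying (1) and Assumptions 1–3.

The simulations of Cui et al. (2022, Table 3, Procedure 3) are consistent with this rate. With $R=50$, doubling the cluster size from 50 to 100 moves the average estimated variance of their sieve estimator only from 0.119 to 0.112.

## 4 Extension to clusters without a random effect

The original formula can be recovered when the random effect is absent. Let

$$
\gamma=\mathbb V\big[\mathbb E\{\tau(S)\mid Z,A\}\big],
$$

which measures how much the treatment effect varies between clusters.

**Theorem 3.** *Let (1) and Assumption 1 hold, with $\mathbb EK_i^8\le C$ and $\mathbb V(Y\mid S,A)\ge c$. Suppose that, given a cluster's covariate $Z_r$ and its treatment, the pairs $(S_i,Y_i)$, $i\in r$, are independent and identically distributed. If $L_N=o_p(N^{-1/2}R^{1/k})$, then (4) holds, and*

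$$
V_N^E=\frac1N\sum_iw_i^2\,\mathbb V(Y_i\mid S_i,A_i),\qquad
V_N^\tau=\mathbb E[\{\tau(S)-\tau\}^2]+\Big(\frac QN-1\Big)\gamma.
$$

The proof is in Section S3. If $\gamma=0$ and $V^E=\operatorname{plim}V_N^E$ exists, the conclusion is exactly (2). Here we read the factor $N^{-2}$ in the printed definition of $V^E$ as $N^{-1}$, as it appears in Section 5 of Cui et al. (2022). If $\gamma>0$, the variance diverges even without a random effect.

## 5 Discussion

The asymptotic normality claimed by Cui et al. (2022) holds once within-cluster covariances are included and, for $k=1$, the regression condition is repaired. The examples in Section S2 show why each change is needed. Theorem 1 also allows bounded clusters, including independent units, and clusters larger than $\sqrt N$ as long as $\rho\to0$.

Our results concern a fixed matching norm. A norm estimated from the sample can change every unit's ranking when one cluster is resampled, and would need a further argument. We make no claim about the bootstrap variance estimator.

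# Supplementary Material

## S1 Proofs of Theorems 1 and 2

We use two classical inequalities. The first is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). Let $F$ be a square-integrable function of independent variables $G_1,\ldots,G_R$, and let $F^{(r)}$ be its value when $G_r$ is replaced by an independent copy. Then

$$
\mathbb V(F)\le\tfrac12\sum_r\mathbb E\{(F-F^{(r)})^2\}.
$$

The second is the estimate behind Lyapunov's theorem. For independent centered variables $\xi_j$ with total variance $v$,

$$
\big|\mathbb E e^{\mathrm it\sum_j\xi_j}-e^{-t^2v/2}\big|\le|t|^3\sum_j\mathbb E|\xi_j|^3.\tag{5}
$$

To prove it, compare the characteristic function of $\xi_j$ with that of a centered normal variable of the same variance. They agree to second order, and their Taylor remainders total at most $|t|^3\mathbb E|\xi_j|^3$. Telescoping the products gives (5).

**Proof of Theorem 1.** Given $G$, the variables $H_r$ are independent and centered, while $D$ is constant. Put

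$$
W_r=\sum_{i\in r}w_i,\qquad V=\mathbb V(H\mid G)=NV_N^E,\qquad s^2=\mathbb EV+\mathbb V(D),
$$

and note that $\mathbb V(D)=NV_N^\tau$. Assumption 1 and Minkowski's inequality give

$$
|D_r|\le Cn_r,\qquad \mathbb E(|H_r|^3\mid G)\le CW_r^3,\qquad \mathbb EW_r^4\le Cn_r^4.\tag{6}
$$

Hence $s^2\le CQ$. Assumption 2 and $W_r\ge n_r$ give $s^2\ge cQ$.

***Step 1: the conditional variance concentrates.*** Replace $G_r$ by an independent copy, mark the new quantities with primes, and let $U_q=W_q+W_q'$ for each cluster $q$.

A unit $l\notin r$ ranks the units outside cluster $r$ in the same order as before. Therefore $\mathcal J(l)=\mathcal J'(l)$ unless one of these two sets meets cluster $r$. It follows that at most

$$
n_r+\sum_{i\in r}(K_i+K_i')\le MU_r
$$

units change their matches. Each of them changes the weights by at most 2 in total, so $\sum_j|w_j-w_j'|\le2MU_r$.

The covariances $\sigma_{ij}$ are bounded, and those outside cluster $r$ do not change. Using $w_iw_j-w_i'w_j'=(w_i-w_i')w_j+w_i'(w_j-w_j')$, we obtain

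$$
|V-V'|\le CU_r^2+C\sum_{q\ne r}U_q\sum_{j\in q}|w_j-w_j'|\le CU_r\max_qU_q.\tag{7}
$$

Since $W_q'$ has the same law as $W_q$, the Cauchy–Schwarz inequality and (6) yield

$$
\mathbb E\{(V-V')^2\}\le Cn_r^2\Big(\sum_qn_q^4\Big)^{1/2}\le Cn_r^2\rho Q.
$$

Summing over $r$ in the Efron–Stein inequality gives $\mathbb V(V)\le C\rho Q^2=o(s^4)$.

***Step 2: the normal limit.*** In $\mathbb Ee^{\mathrm it(D+H)/s}$, make three replacements in turn:

- Replace $\mathbb E(e^{\mathrm itH/s}\mid G)$ by $e^{-t^2V/(2s^2)}$, using (5) conditionally on $G$.
- Replace $V$ by $\mathbb EV$, using $|e^{-x}-e^{-y}|\le|x-y|$ for $x,y\ge0$.
- Replace the remaining factor $\mathbb Ee^{\mathrm itD/s}$ by $e^{-t^2\mathbb V(D)/(2s^2)}$, using (5) for the independent centered $D_r$.

Adding the three errors gives

$$
\big|\mathbb Ee^{\mathrm it(D+H)/s}-e^{-t^2/2}\big|
\le\frac{|t|^3}{s^3}\sum_r\big(\mathbb E|H_r|^3+\mathbb E|D_r|^3\big)+\frac{t^2\sqrt{\mathbb V(V)}}{2s^2}.\tag{8}
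$$

By (6), Step 1 and $\sum_rn_r^3\le\rho Q^{3/2}$, the right side is at most $C(|t|^3\rho+t^2\sqrt\rho)$. Thus $(D+H)/s\xrightarrow{d}N(0,1)$.

***Step 3: the bias correction.*** Let $d_i$ be the largest distance from unit $i$ to one of its matches, or zero if it has none. Then $|\Delta|\le L_N\sum_id_i$.

Let $x\in\mathbb S$ and $0<u\le d=\operatorname{diam}\mathbb S$. By convexity, the set $x+(u/d)(\mathbb S-x)$ lies in $\mathbb S$ and within distance $u$ of $x$. Its volume is a fixed multiple of $u^k$.

Take the first unit of each cluster that does not contain $i$. Given $(S_i,A_i)$, each of these $R-1$ units independently has probability at least $cu^k$ of having the opposite treatment and lying within distance $u$ of $S_i$. If $B$ of them do so, then

$$
P(d_i>u)\le P(B<M)\le2^M\,\mathbb E2^{-B}\le2^Me^{-c(R-1)u^k/2}.
$$

Integrating over $u$ gives $\mathbb Ed_i\le CR^{-1/k}$. Hence

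$$
\Delta=O_p(NR^{-1/k})\,L_N.\tag{9}
$$

By Assumption 3 and $N^2\le RQ$, we have $\Delta=o_p(N/\sqrt R)=o_p(s)$.

Finally, Step 1 gives $\{V+\mathbb V(D)\}/s^2\xrightarrow{p}1$. By (3), the statistic in (4) equals $(D+H-\Delta)/\sqrt{V+\mathbb V(D)}$ with probability tending to one. Slutsky's lemma completes the proof. ∎

**Proof of Theorem 2.** Identity (3) holds for $N_1(\hat\tau^t-\tau^t)$ after three changes. The weights become $w_i^t$, the term $D_r$ becomes $\sum_{i\in r}A_i\{\tau(S_i)-\tau^t\}$, and the outer sum in $\Delta$ is restricted to treated units. The new $D_r$ are again independent and centered.

We have $0\le w_j^t\le w_j$, and $|w_j^t-(w_j^t)'|\le|w_j-w_j'|$ outside the resampled cluster. So (6), (7) and (9) remain valid with the same $W_r$ and $U_r$. Treated units have weight one, so Assumption 2 gives $\mathbb EV\ge cP(A=1)Q$. The three steps therefore apply unchanged. ∎

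## S2 Proof of Proposition 1 and the Role of the Regression Rate

**Proof of Proposition 1.** Take $n$ clusters of size $n$, so that $N=n^2$. Let the $Z_r$ and $X_i$ be uniform on $[0,1]$, the cluster treatments fair coin flips, and the $\alpha_r$ and $\epsilon_i$ standard normal, all independent. Put

$$
S_i=(X_i,Z_r),\qquad Y_i(a)=aX_i+\alpha_r+\epsilon_i,\qquad \hat\mu_a=\mu_a,\qquad M=1,
$$

and use Euclidean distance. Almost surely there are no ties.

Here $\Delta=0$. Given $G$, the variable $(D+H)/\sqrt N$ is normal with variance at least $\sum_rW_r^2/N\ge n$. By (3),

$$
P(\sqrt N|\hat\tau-\tau|\le b)\le b/\sqrt n+o(1)\to0.
$$

All the hypotheses are immediate except the moment bound on $K_i$, which we now check.

Condition on $G_r$, where $i\in r$. Write $S_i=(x,z)$ and suppose, by symmetry, that $i$ is a control. Let $I\subset[0,1]$ be the interval of points for which $x$ is the nearest $X$-value in cluster $r$, and put $h=|I|+1/n$. All units of cluster $r$ share the coordinate $z$. A treated unit at $(x',z')$ can therefore use $i$ only if $x'\in I$.

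Call another cluster a *blocker* if it is a control cluster with an $X$-value within $1/n$ of $x$. Clusters are blockers independently of one another and of their $Z$-values, each with probability at least $(1-e^{-1})/2$.

If $x'\in I$ and a blocker has $Z$-value $z''\in(z+h,z')$, then one of its units lies within distance $h+z'-z''<z'-z$ of $(x',z')$. In that case $(x',z')$ does not use $i$. The same argument applies below $z-h$.

Thus a treated cluster can use $i$ only if its $Z$-value lies in $[z-h,z+h]$, or comes before the first blocker on either side of that interval. Let $T$ count these treated clusters. It is at most the sum of a binomial variable with mean at most $2nh$ and two variables with uniformly geometric tails.

A binomial variable with mean $m$ has $p$th moment at most $C_p(1+m)^p$. Since $nh\ge1$, it follows that $\mathbb E(T^p\mid G_r)\le C_p(nh)^p$.

The selection of these $T$ clusters does not involve the $X$-values of treated units. Given the selection, the number of their units with $X$-value in $I$ is therefore binomial with mean $Tn|I|$. This number bounds $K_i$, so

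$$
\mathbb E(K_i^p\mid G_r)\le C_p(nh)^{2p}.
$$

If $I$ extends a distance $u$ to one side of $x$, that stretch contains no other $X$-value of cluster $r$. Hence $P(|I|>2u)\le2(1-u)^{n-1}$ for $0<u<1$. Every moment of $nh$, and therefore of $K_i$, is bounded uniformly in $n$. ∎

**The bound (9) is attained.** Let $S=Z$ be uniform on $[0,1]^k$. Take equal cluster sizes, independent fair treatments and $M=1$. Let $\delta_1=0$, and let $\delta_0$ be $\lambda_N$ times the distance to the set of control points. Then $L_N\le\lambda_N$, and $\Delta$ is $\lambda_N$ times the sum of the matching distances of the treated units.

For a small fixed $b>0$, a union bound shows that each cluster has probability at least $1/4$ of being treated and farther than $bR^{-1/k}$ from all the others. The fraction of such clusters is then at least $1/8$ with probability at least $1/8$. Consequently,

$$
\Delta/N\ge c\lambda_NR^{-1/k}
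$$

with probability bounded away from zero. Convolving $\delta_0$ with a sufficiently narrow smooth kernel preserves both bounds.

Now take $R=\sqrt N$. The rate in Assumption 6 of Cui et al. (2022) permits each of the following choices.

- For $k=1$, take $\lambda_N=R^{3/4}$. Then $\Delta/N$ is not $O_p(R^{-1/2})$. This is why the regression condition must be changed in one dimension.
- For $k=2$, take $\lambda_N=R^{-1/4}$. Then $\Delta/N$ is not $O_p(N^{-1/2})$. This is why Theorem 3 needs its faster rate.

## S3 Proof of Theorem 3

Conditional independence gives $\sigma_{ij}=0$ and $\operatorname{Cov}\{\tau(S_i),\tau(S_j)\}=\gamma$ for distinct units of a cluster. This proves the two variance formulas. It also gives $s^2\ge cN$ and $s^2\ge\gamma Q$. By (9), $\Delta=o_p(\sqrt N)=o_p(s)$. It remains to bound the three errors in (8).

First, the residuals are independent given $G$, so (5) can be applied to $H$ unit by unit. The sum $\sum_r\mathbb E|H_r|^3$ is then replaced by $\sum_i\mathbb E|w_ie_i|^3\le CN=o(s^3)$.

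Second, $V$ has only diagonal terms, so the count in Step 1 gives $|V-V'|\le CU_r\max_j(w_j+w_j')$. The $L^4$ norm of this maximum is at most its $L^8$ norm, which is at most $CN^{1/8}$. Since $Q\le N\max_rn_r=O(N^{3/2})$, the Cauchy–Schwarz and Efron–Stein inequalities give

$$
\mathbb V(V)\le CN^{1/4}Q=O(N^{7/4})=o(s^4).
$$

Third, if $\gamma>0$, then $\sum_r\mathbb E|D_r|^3\le C\rho Q^{3/2}=o(s^3)$. If $\gamma=0$, then given $Z_r$ and the treatment, $D_r$ is a sum of $n_r$ independent, bounded, centered variables. Hence $\mathbb ED_r^4\le Cn_r^2$, and

$$
\sum_r\mathbb E|D_r|^3\le C\sum_rn_r^{3/2}=O(N^{5/4})=o(s^3).
$$

All three errors tend to zero, and the proof concludes as for Theorem 1. ∎
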